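\documentclass[12pt, a4paper]{article}

\usepackage{amsmath, amsfonts, amsthm}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Prob}[1]{\mathbf{P}\left\{#1\right\}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ht}{\tilde{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Short Proof of the Asymptotic Normality of $U$-Quantile-Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2009, M.~Mayer studied the sample $p$-quantile of the values that a symmetric kernel takes on the $m$-point subsets of a random sample. He obtained a normal limit on each side of the true quantile where the distribution function of the kernel has a positive one-sided derivative. The earlier proofs known to us rest on the limit theory of $U$-statistics. We prove the full theorem in about a page without quoting any of that theory. One sum of independent variables is subtracted from the empirical distribution function, and one rough count of covariances controls what is left. Only the classical central limit theorem, Chebyshev's inequality and Slutsky's lemma are needed. The Hodges-Lehmann estimator and a quantile of interpoint distances serve as examples.
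\end{abstract}

\section{Introduction}

Many estimators are built from the values of a kernel on all subsamples of a fixed size. Let $\xi_1, \xi_2, \dots$ be i.i.d.\ random elements of a measurable space $\mathcal{S}$, and let $h\colon \mathcal{S}^m \to \R$ be measurable and symmetric. Throughout, $n > m$, the letters $I$ and $J$ stand for $m$-element subsets of $\{1, \dots, n\}$, and
\begin{equation}\label{eq:values}
    h_I = h(\xi_{i_1}, \dots, \xi_{i_m}) \quad \text{for } I = \{i_1, \dots, i_m\}.
\end{equation}
The mean of these values is a $U$-statistic in the sense of Hoeffding~\cite{hoeffding48}. Their sample quantiles are called $U$-quantile-statistics. To define them, put
\begin{displaymath}
    F(x) = \Prob{h_I \leq x}, \qquad
    F_n(x) = \binom{n}{m}^{-1} \sum_I \Ind\{h_I \leq x\},
\end{displaymath}
and, for $0 < p < 1$,
\begin{displaymath}
    \Ht_p = \inf\{x\colon F(x) \geq p\}, \qquad
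    \Ht_{pn} = \inf\{x\colon F_n(x) \geq p\}.
\end{displaymath}
Both $F$ and $F_n$ are nondecreasing and right-continuous. Therefore $F(\Ht_p-) \leq p \leq F(\Ht_p)$, and
\begin{equation}\label{eq:inversion}
    \Ht_{pn} \leq x \quad \text{if and only if} \quad F_n(x) \geq p.
\end{equation}

When $F$ is smooth at $\Ht_p$, asymptotic normality of $\Ht_{pn}$ follows from Serfling's theory of generalized $L$-statistics~\cite{serfling84}, or from the Bahadur representations of Choudhury and Serfling~\cite{choudhury88}, Arcones~\cite{arcones96} and Bose~\cite{bose98}. Mayer~\cite{mayer09} asks only for a one-sided derivative. By (\ref{eq:inversion}), the task is to find the limit law of $F_n(x_n)$ at a threshold $x_n$ that moves with $n$. He does so with the Berry-Esseen theorem for $U$-statistics~\cite{callaert78}.

The simplest earlier proof that we know is contained in Ferger's work on minimizers of convex $U$-processes~\cite[Section~2]{ferger25}. Applied to quantiles, it splits $F_n(x_n)$ into $F_n(\Ht_p)$ and an increment. The first part is handled by Hoeffding's central limit theorem for $U$-statistics. The second is handled by his inequality that the variance of a $U$-statistic is at most $m/n$ times that of its kernel. Written out in full, this argument makes two successive approximations, each with its own variance estimate.

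Here we pass from $F_n(x_n)$ to a sum of independent variables in one step. We subtract the linear term that belongs to the \emph{fixed} threshold $\Ht_p$ from the indicators at the \emph{moving} threshold $x_n$. Two of the resulting summands that share exactly one observation have covariance at most $|F(x_n) - p|$, and all other pairs can be treated trivially. Thus one estimate replaces both of Hoeffding's theorems. No exact variance formula, projection lemma or limit theorem for triangular arrays is required.

Our contribution is this shortcut; the devices it combines are old. The use of (\ref{eq:inversion}) is classical, see Smirnov~\cite{smirnov52} and Serfling~\cite[Section~2.3]{serfling80}. The linear term and the sorting of pairs $(I,J)$ by their overlap are due to Hoeffding~\cite{hoeffding48}, and for a fixed kernel it is standard to subtract the linear term inside the kernel~\cite[Section~5.3]{serfling80}. Moving and fixed thresholds are compared through a second moment by Ghosh~\cite{ghosh71} for $m = 1$ and by Ferger~\cite{ferger25} for general $m$.

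Section~\ref{se:theorem} states the theorem and comments on its scope, Section~\ref{se:proof} contains the proof, and Section~\ref{se:example} works out two examples.

\section{Asymptotic normality}\label{se:theorem}

The following is Theorem~2.1 of Mayer~\cite{mayer09}, with the same hypotheses and conclusions. As usual, $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{th:main}
    In the setting above, let $0 < p < 1$, let $F$ be continuous at $\Ht_p$, and suppose that
    \begin{equation}\label{eq:zeta}
        \zeta = \Prob{h(\xi_1, \dots, \xi_m) \leq \Ht_p,\ h(\xi_1, \xi_{m+1}, \dots, \xi_{2m-1}) \leq \Ht_p} - p^2
    \end{equation}
    is positive. Then
    \begin{equation}\label{eq:claim}
        \lim_{n \to \infty} \Prob{\frac{\sqrt{n}\,(\Ht_{pn} - \Ht_p)}{m \sqrt{\zeta}/d} \leq t} = \Phi(t)
    \end{equation}
    in each of the following cases:
    \begin{enumerate}
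        \item[(i)] $t < 0$, and $F$ has a left-hand derivative $d > 0$ at $\Ht_p$;
        \item[(ii)] $t > 0$, and $F$ has a right-hand derivative $d > 0$ at $\Ht_p$.
    \end{enumerate}
\end{theorem}

If the two derivatives exist and agree, then (i) and (ii) cover all $t \neq 0$, and $t = 0$ follows by monotonicity. This gives the familiar two-sided form.

\begin{corollary}\label{co:main}
    Suppose in addition that, near $\Ht_p$, the function $F$ has a density $f$ which is continuous and positive at $\Ht_p$. Then $\sqrt{n}\,(\Ht_{pn} - \Ht_p)$ converges in distribution to $N(0, m^2 \zeta / f(\Ht_p)^2)$.
\end{corollary}

\begin{remark}\label{re:general}
    The derivative and the sign of $t$ enter the proof only through relation (\ref{eq:drift}) below. Hence the same proof shows that, for any real sequence $(x_n)$ and any $c \in \R$,
    \begin{displaymath}
        \sqrt{n}\,(F(x_n) - p) \to c \quad \text{implies} \quad
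        \Prob{\Ht_{pn} \leq x_n} \to \Phi\left(\frac{c}{m\sqrt{\zeta}}\right).
    \end{displaymath}
    Criteria of this type are due to Smirnov~\cite{smirnov52} for $m = 1$ and to Ferger~\cite{ferger25} for general $m$.
\end{remark}

\begin{remark}
    With $x_n = \Ht_p$, the argument reduces to a proof of Hoeffding's central limit theorem for $F_n(\Ht_p)$, which is one of the two results quoted in~\cite{ferger25}. The only extra estimate needed for a moving threshold is the last inequality in (\ref{eq:key}).
\end{remark}

\section{Proof of Theorem \ref{th:main}}\label{se:proof}

Besides Chebyshev's inequality we use two textbook facts. The classical central limit theorem says that $n^{-1/2} \sum_{i=1}^n Y_i \to N(0, v)$ in distribution if $Y_1, Y_2, \dots$ are i.i.d.\ with mean $0$ and variance $v \in (0, \infty)$. Slutsky's lemma says that $Z_n + T_n \to Z + c$ in distribution if $Z_n \to Z$ in distribution and $T_n$ tends to the constant $c$ in probability.

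\begin{proof}[Proof of Theorem \ref{th:main}]
    Write $q = \Ht_p$ and $\sigma = m \sqrt{\zeta}$. Continuity gives $F(q) = p$. In either case (i) or (ii), put $x_n = q + t\sigma/(d\sqrt{n})$ and $\delta_n = F(x_n) - p$. By the definition of $d$,
    \begin{equation}\label{eq:drift}
        \sqrt{n}\, \delta_n \to t\sigma.
    \end{equation}
    By (\ref{eq:inversion}), the probability in (\ref{eq:claim}) is $\mathbf{P}\{\Ht_{pn} \leq x_n\} = \Prob{F_n(x_n) \geq p}$.

    Let $\psi(y) = \Prob{h(y, \xi_2, \dots, \xi_m) \leq q} - p$. Then $|\psi| \leq 1$ and $\E \psi(\xi_1) = 0$, and conditioning on $\xi_1$ in (\ref{eq:zeta}) gives $\E \psi(\xi_1)^2 = \zeta$. Define
    \begin{displaymath}
        R_I = \Ind\{h_I \leq x_n\} - p - \sum_{i \in I} \psi(\xi_i), \qquad
        T_n = \sqrt{n}\, \binom{n}{m}^{-1} \sum_I R_I.
    \end{displaymath}
    Each index lies in a fraction $m/n$ of the sets $I$, so
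    \begin{equation}\label{eq:split}
        \sqrt{n}\,(F_n(x_n) - p) = \frac{m}{\sqrt{n}} \sum_{i=1}^n \psi(\xi_i) + T_n.
    \end{equation}
    Since $\E R_I = \delta_n$, we have $\E T_n \to t\sigma$. To bound $\Var T_n$, we distinguish three kinds of pairs $(I, J)$, noting that $\Cov(R_I, R_J) = \E(R_I R_J) - \delta_n^2 \leq \E(R_I R_J)$.

    \begin{enumerate}
        \item[(a)] If $I \cap J = \emptyset$, then $\Cov(R_I, R_J) = 0$ by independence.

        \item[(b)] Suppose $I \cap J = \{i\}$. The variable $D_I = \Ind\{h_I \leq x_n\} - \Ind\{h_I \leq q\}$ is bounded by $1$ in absolute value and does not change sign, so $\E|D_I| = |\delta_n|$. As $\psi$ is centered and $h$ is symmetric,
        \begin{displaymath}
            \E(R_I \mid \xi_i) = \Prob{h_I \leq x_n \mid \xi_i} - p - \psi(\xi_i) = \E(D_I \mid \xi_i),
        \end{displaymath}
        and likewise for $J$. Given $\xi_i$, the variables $R_I$ and $R_J$ are independent. Hence
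        \begin{equation}\label{eq:key}
            \E(R_I R_J) = \E\bigl[\E(D_I \mid \xi_i)\, \E(D_J \mid \xi_i)\bigr] \leq \E|D_I| = |\delta_n|.
        \end{equation}

        \item[(c)] If $|I \cap J| \geq 2$, we use only $|R_I R_J| \leq (m+1)^2$.
    \end{enumerate}

    For fixed $I$, the fraction of sets $J$ of kind (b) is at most $m \cdot m/n$. Two given indices lie in a fraction $\frac{m(m-1)}{n(n-1)} \leq m^2/n^2$ of the sets, so the fraction of kind (c) is at most $m^2 \cdot m^2/n^2$. Now $\Var T_n$ is $n$ times the average of $\Cov(R_I, R_J)$ over all pairs, whence
    \begin{displaymath}
        \Var T_n \leq m^2 |\delta_n| + \frac{m^4 (m+1)^2}{n} \to 0.
    \end{displaymath}

    By Chebyshev's inequality, $T_n \to t\sigma$ in probability. By the central limit theorem and Slutsky's lemma, (\ref{eq:split}) converges in distribution to $\sigma Z + t\sigma$, with $Z$ standard normal. This law is continuous because $\sigma > 0$, and therefore
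    \[
        \Prob{F_n(x_n) \geq p} \to \Prob{\sigma Z + t\sigma \geq 0} = \Phi(t). \qedhere
    \]
\end{proof}

\section{Examples}\label{se:example}

\subsection{The Hodges-Lehmann estimator of location}

Take $p = 1/2$ and $h(x, y) = (x + y)/2$. Then $\Ht_{pn}$ is the version of the Hodges-Lehmann estimator~\cite{hodges63} considered in~\cite{mayer09}. Let $\xi_1$ have distribution function $G$ and a square integrable density $g$ that is symmetric about $0$.

The density $f(z) = 2 (g * g)(2z)$ of $F$ is symmetric. It is also continuous, because it comes from a convolution of two square integrable functions. Since $f(0) = 2 \int g^2 > 0$, we have $\Ht_p = 0$. Moreover, $\psi(\xi_1) = 1/2 - G(\xi_1)$ is uniform on $[-1/2, 1/2]$, so $\zeta = 1/12$. Corollary~\ref{co:main} returns the classical asymptotic variance
\begin{displaymath}
    \frac{4\zeta}{f(0)^2} = \frac{1}{12 \left(\int g^2\right)^2}.
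\end{displaymath}

\subsection{A quantile of interpoint distances}

One half of Theorem~\ref{th:main} may apply while the other does not. Let $\xi_1$ equal $0$ with probability $1/3$ and be uniform on $(1, 2)$ otherwise. For $h(x, y) = |x - y|$,
\begin{displaymath}
    F(x) =
    \begin{cases}
        \frac{5}{9} - \frac{4}{9} (1 - x)^2, & 0 \leq x \leq 1, \\[1mm]
        \frac{5}{9} + \frac{4}{9} (x - 1), & 1 \leq x \leq 2.
    \end{cases}
\end{displaymath}
Take $p = 5/9$, so that $\Ht_p = 1$. The probability $\Prob{|y - \xi_2| \leq 1}$ is $1/3$ for $y = 0$ and $2/3$ for $1 < y < 2$. Hence $\zeta = 1/3 - 25/81 = 2/81$.

The right-hand derivative of $F$ at $1$ is $4/9$, and case (ii) yields
\begin{displaymath}
    \Prob{n^{1/2} (\Ht_{pn} - 1) \leq s} \to \Phi(\sqrt{2}\, s), \qquad s > 0.
\end{displaymath}
The left-hand derivative vanishes, so case (i) does not apply. Remark~\ref{re:general} with $x_n = 1 + s n^{-1/4}$ gives instead
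\begin{displaymath}
    \Prob{n^{1/4} (\Ht_{pn} - 1) \leq s} \to \Phi(-\sqrt{2}\, s^2), \qquad s < 0.
\end{displaymath}

\end{document}
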